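# The Minimax Structural Intervention Distance in Gaussian Models with Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample guarantees for learning a Markov equivalence class usually assume strong faithfulness, which typical parameters often violate. We determine the cost of dropping this assumption. We consider linear Gaussian models on $p$ observed variables, with no hidden variables and at most $d$ parents per node. The coefficients are drawn independently from unknown bounded densities, and variances and inverse conditional variances are bounded. Up to factors polynomial in $d$, $\log(np)$ and these bounds, $n=4^dp^2$ observations suffice to recover the equivalence class exactly. Conversely, for $n\le 4^dp^2$, every method has worst-case expected structural intervention distance (SID) of order $p^2$, even if only identifiable effects are counted. The converse holds for $d\ge3$, $p\ge d^5$ and a density bound of order $d\sqrt{d+\log(np)}$. In this range the minimax SID is $p^2\min\{1,2^dp/\sqrt n\}$, up to the same factors. In contrast, in graphs of bounded degree, polylogarithmically many observations determine the skeleton up to $o(p)$ errors.

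## 1 Introduction

Suppose that we estimate a directed acyclic graph (DAG) from $n$ observations and use it to predict the effects of interventions. How large must $n$ be for most predictions to be right? Peters and Bühlmann (2015) introduced the SID to count the wrong predictions. In simulations with random coefficients, they found that a small SID takes more data than counting wrong edges would suggest, and that the PC algorithm recovers adjacencies more reliably than directions.

Existing guarantees cannot settle whether this difficulty is intrinsic, because they exclude near-cancellations between paths by assumption. We instead let the coefficients be random, take the worst case over graphs and coefficient distributions, and prove bounds that match up to factors polynomial in $d\log(np)$. The critical sample size is $4^dp^2$. In the worst case, getting most identifiable effects right is as hard as getting all of them right.

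Throughout, $\mathcal G$ is a DAG on $V=\{1,\dots,p\}$ with at most $d$ parents per node. We observe $n\ge3$ independent copies of

$$X_j=\sum_{k\in\mathrm{pa}(j)}\beta_{jk}X_k+N_j,\qquad j\in V,\tag{1}$$

where the $N_j\sim\mathcal N(0,\sigma_j^2)$ are independent. We write $\Sigma$ for the covariance matrix, $\Theta=\Sigma^{-1}$, and $\rho_{ab|S}$ for the partial correlation of $X_a$ and $X_b$ given $X_S$. The symbols $C,C_1,C_2,c_0,c_1$ denote positive absolute constants, and $C$ may change from line to line. Appendix A collects terminology and standard facts.

Sections 1.1 and 1.2 review the SID and earlier work. Section 2 states the results, and Section 3 describes the estimator. The proofs are in the appendices.

### 1.1 Structural Intervention Distance

A DAG $\mathcal H$ predicts $p(x_j\mid\mathrm{do}(x_i))$ by adjusting for $\mathrm{pa}_{\mathcal H}(i)$. If $j$ is one of these parents, it predicts $p(x_j)$. The pair $(i,j)$ is *correct* with respect to $\mathcal G$ if $\mathcal H$ and $\mathcal G$ make the same prediction for every distribution that is Markov with respect to $\mathcal G$.

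**Proposition 1** (Shpitser et al., 2010; Peters and Bühlmann, 2015). *Let $Z=\mathrm{pa}_{\mathcal H}(i)$. If $j\in Z$, then $(i,j)$ is correct exactly when $j$ is not a descendant of $i$ in $\mathcal G$. If $j\notin Z$, it is correct exactly when both of the following hold in $\mathcal G$:*

1. *For every $w\ne i$ on a directed path from $i$ to $j$, neither $w$ nor any of its descendants lies in $Z$.*
2. *$Z$ blocks every path from $i$ to $j$ that is not directed from $i$ to $j$.*

An estimator should not be charged for effects that the equivalence class leaves open. We therefore use the version of the SID that takes the class as ground truth (Peters and Bühlmann, 2015, Section 2.4.2).

**Definition 2.** A pair $(i,j)$, $i\neq j$, is *identifiable* if it is correct for every DAG Markov equivalent to $\mathcal G$. We write $\mathrm{SID}^*(\mathcal G,\mathcal H)$ for the number of identifiable pairs that are not correct for $\mathcal H$.

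Thus $\mathrm{SID}^*\le p^2$, and $\mathrm{SID}^*=0$ if the two graphs are equivalent.

### 1.2 Faithfulness and Sample Size

Almost all parameters are faithful (Spirtes et al., 2000), but faithfulness alone gives no uniform guarantees (Robins et al., 2003). Strong faithfulness bounds the relevant nonzero partial correlations away from zero (Zhang and Spirtes, 2003). Under this assumption the PC algorithm is consistent for sparse graphs even when $p\gg n$ (Kalisch and Bühlmann, 2007).

Uhler et al. (2013) showed that the assumption is restrictive. For uniformly drawn coefficients on a tree, it typically fails once $p$ exceeds about $\sqrt n$, and for some denser graphs it fails much earlier. Lin et al. (2014) studied the volume of the violating set for a fixed graph as the threshold tends to zero. These results concern a sufficient condition, so they leave open what the best method can achieve.

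Other guarantees replace strong faithfulness by a lower bound on coefficients across all variable orders (van de Geer and Bühlmann, 2013), or by equal error variances together with a lower bound on coefficients (Gao et al., 2022). We assume neither.

## 2 The Minimax Structural Intervention Distance

### 2.1 Motivation and Definition

**Example.** Let $\mathcal G$ consist of a v-structure $a\to x_1\leftarrow b$, a path $x_1\to\dots\to x_\ell$, and a triangle $x_\ell\to a'$, $x_\ell\to b'$, $a'\to b'$. The v-structure fixes the direction of the whole path.

With probability of order $n^{-1/2}$, the two contributions to $\mathrm{Cov}(X_{a'},X_{b'})$ cancel to within sampling error. The data then suggest a second v-structure $a'\to x_\ell\leftarrow b'$, and the mirror image of $\mathcal G$ fits about equally well. The two skeletons differ in two edges, but the graphs disagree about every effect along the path.

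One accidental cancellation can thus affect a constant fraction of all pairs. We will see that there are about $2^dp$ opportunities for such an accident.

**Definition 3.** Let $L\ge1$. A law $\Pi$ for the parameters of (1) is *$L$-diffuse* if, given $(\sigma_1,\dots,\sigma_p)$, the ratios $\beta_{jk}/\sigma_j$ over the edges of $\mathcal G$ are independent and have densities bounded by $L$.

The error variances may be fixed or random, and each edge may have its own density. The definition covers the coefficient law simulated by Peters and Bühlmann. It also covers adversarial coefficients with small random perturbations, as in smoothed analysis (Spielman and Teng, 2004).

For $M\ge1$, let

$$W_M=\{\Sigma_{jj}\le M\text{ and }\Theta_{jj}\le M\text{ for all }j\}.$$

This event holds, for example, if the eigenvalues of $\Sigma$ lie in $[1/M,M]$. It allows arbitrarily weak edges and arbitrarily close cancellations.

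**Definition 4.** The *minimax SID* is

$$\mathcal R=\inf_{\hat{\mathcal H}}\ \sup_{\mathcal G,\Pi}\ \mathbf E\big[\mathrm{SID}^*(\mathcal G,\hat{\mathcal H})\,1_{W_M}\big].$$

The infimum is over DAG-valued estimators. The supremum is over DAGs with at most $d$ parents per node and over $L$-diffuse laws. The parameters are drawn once from $\Pi$, and the $n$ observations are then drawn from (1).

### 2.2 Matching Bounds

**Theorem 5.** *For every DAG $\mathcal G$ with at most $d\ge1$ parents per node and every $L$-diffuse law, the estimator of Section 3 satisfies*

$$\mathbf P\big(\hat{\mathcal H}\text{ is not Markov equivalent to }\mathcal G,\ W_M\big)\le C\,d^3L^2M^4(\log n)^{3/2}\,\frac{2^dp}{\sqrt n}.$$

*It does not use $\Pi$, $L$ or $M$, and it takes $2^d\,\mathrm{poly}(n,p)$ arithmetic operations.*

**Theorem 6.** *Let $d\ge3$, $p\ge8d$, $M\ge8$ and $L\ge Cd\sqrt{d+\log(np)}$. Then*

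$$\mathcal R\ge c_0\,p^2\min\Big\{1,\ \frac p{d^5},\ \frac{2^dp}{\sqrt n}\Big\}.$$

*The bound holds already for graphs of maximum degree $2d$ whose skeleton is a known graph with one unknown edge removed.*

The proofs are in Appendices C and D. Since $\mathrm{SID}^*\le p^2$, the two theorems combine as follows.

**Corollary 7.** *In addition to the conditions of Theorem 6, let $p\ge d^5$, and let $L$ and $M$ be at most a fixed power of $d\log(np)$. Then*

$$c_0\ \le\ \frac{\mathcal R}{p^2\min\{1,\,2^dp/\sqrt n\}}\ \le\ (d\log(np))^{O(1)}.$$

In this range, a sample size polynomial in $p$ can achieve $\mathcal R=o(p^2)$ exactly when $d=O(\log p)$.

The factor $4^d$ is not caused by weak edges. Under a diffuse law, the probability that some $|\beta_{jk}|/\sigma_j$ is below $\tau$ is at most $2pdL\tau$. At $n=4^dp^2$ and with $2^d\gg dL$, every edge is therefore typically far stronger than $n^{-1/2}$.

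### 2.3 Near-Cancellations

Both theorems rest on one estimate. Put $\varphi(x)=x(1+\log(1/x))$ for $0<x\le1$, and $\varphi(x)=1$ for $x>1$.

**Lemma 8.** *Let $\Pi$ be $L$-diffuse, let $a\ne b$, and let $S\subseteq V\setminus\{a,b\}$. Suppose that either*

*(i) $a\to b$, in which case we set $c=b$, or*

*(ii) $a\to c\leftarrow b$ for some $c\in S$.*

*Then, conditionally on all error variances and on the coefficients of all equations other than that of $X_c$,*

$$\mathbf P\big(|\rho_{ab|S}|\le\lambda,\ W_M\big)\le\varphi(8dL^2M^4\lambda)\qquad\text{for all }\lambda>0.$$

The bound depends on neither $p$ nor $|S|$, although the polynomial defining $\rho_{ab|S}=0$ can have very high degree. The proof in Appendix B isolates a single structural equation, after which the relevant quantity is affine in one coefficient.

For Theorem 5, the lemma shows that accidents are rare. For Theorem 6, it shows that accidents for different conditioning sets seldom coincide, so their probabilities add up.

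### 2.4 Adjacencies versus Interventions

An accident affects the skeleton only locally.

**Theorem 9.** *For each $\Delta\geq1$ there is a polynomial-time estimator of the skeleton such that, for every DAG of maximum degree at most $\Delta$ and every $L$-diffuse law,*

$$\mathbf E\big[\#\{\text{missing or extra adjacencies}\}\,1_{W_M}\big]\le C_\Delta L^2M^4\,p\,\log n\,\sqrt{\frac{\log(np)}n},$$

*where $C_\Delta$ depends only on $\Delta$.*

The proof is in Appendix E. Take $d=3$, $\Delta=6$, $M=8$ and $L$ of order $\sqrt{\log(np)}$. On this class, polylogarithmically many observations give $o(p)$ adjacency errors. An SID of $o(p^2)$ requires $n\gg p^2$.

The gap comes from the directions. The proof of Theorem 6 also gives the same lower bound, with $p^2$ replaced by $p$, for the number of compelled edges of $\mathcal G$ that the estimate omits or reverses.

## 3 Implementation

We remove one sink at a time. The procedure is a simplified form of the recursive algorithm of Mokhtarian et al. (2021). It suits our purpose because every dependence it must detect is covered by Lemma 8, and there are only about $2^dp$ of them.

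Let $\hat\rho$ denote sample partial correlations and set $\lambda=C_1\sqrt{\log n/n}$. If $n<4^dp^2$, return the empty graph. Otherwise start from $R=V$ and repeat the following until $R$ is empty.

1. For each $c\in R$, let $\hat B(c)$ be the set of $a\in R\setminus\{c\}$ with $|\hat\rho_{ac|R\setminus\{a,c\}}|>\lambda$.
2. Call $c$ *admissible* if $|\hat B(c)|\le d$ and $|\hat\rho_{ab|S}|>\lambda$ whenever $c\in\{a,b\}\cup S\subseteq\hat B(c)\cup\{c\}$.
3. Give the smallest admissible node $c$ the parent set $\hat B(c)$, and remove it from $R$. If no node is admissible, return the empty graph.

Each round takes one matrix inversion and at most $pd^22^d$ small tests.

Call $c$ a *potential sink* of a DAG if it has no children in some equivalent DAG. Step 2 is justified by the following lemma, which is close to the removability test of Mokhtarian et al. We prove it in Appendix C.

**Lemma 10.** *Let $B$ be the Markov blanket of $c$ in a DAG $\mathcal F$. Consider the triples $(a,b,S)$ with $c\in\{a,b\}\cup S\subseteq B\cup\{c\}$.*

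1. *If $c$ is a potential sink, then in each triple $a$ and $b$ are adjacent or have a common child in $S$.*
2. *Otherwise, in some triple $S$ d-separates $a$ and $b$.*

## 4 Conclusions

For well-conditioned Gaussian models with diffuse coefficients, strong faithfulness can be dropped at a cost of about $4^dp^2$ observations. In the range of Corollary 7, no method can avoid this cost, even if it may get a small constant fraction of all pairs wrong. An almost perfect skeleton therefore gives no assurance about predicted interventions.

The lower bound is a worst case over graphs and coefficient laws. It lets $L$ grow like $\sqrt{\log(np)}$, and we do not prove it for fixed $L$. It also uses unequal error variances, so it does not apply when they are known to be equal. Hidden variables, and models whose variances grow rapidly along the graph, remain open.

## Appendix A. Terminology and Standard Facts

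We write $\mathcal G[R]$ for the subgraph induced by $R$. The *moral graph* joins two nodes if they are adjacent or share a child. The *Markov blanket* of a node is its set of moral neighbours. If a Gaussian law is Markov with respect to a DAG, then the off-diagonal entries of $\Theta$ vanish outside the moral graph. A set $S$ d-separates $a$ and $b$ exactly when it separates them in the moral graph of the smallest ancestral set containing $\{a,b\}\cup S$ (Lauritzen, 1996).

Two DAGs are equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). They then have the same moral graph. An edge is *compelled* if it has the same direction in all equivalent DAGs. An edge $u\to w$ is *covered* if $\mathrm{pa}(w)=\mathrm{pa}(u)\cup\{u\}$. Reversing a covered edge gives an equivalent DAG, and any two equivalent DAGs are connected by such reversals (Chickering, 1995).

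We use uncentred sample moments. The statistic $\hat\rho_{ab|S}$ has the law of the sample correlation of $n-|S|$ bivariate normal observations with correlation $\rho_{ab|S}$ (Fisher, 1924). Bernstein's inequality for the three second moments gives

$$\mathbf P\big(|\hat\rho_{ab|S}-\rho_{ab|S}|>\lambda\big)\le Ce^{-c_1n\lambda^2}\qquad(|S|\le n/2,\ 0<\lambda\le1),\tag{2}$$

uniformly in $\Sigma$.

## Appendix B. Proof of Lemma 8

Put $v_j=e_j-\sum_k\beta_{jk}e_k$, so that $N_j=v_j^\top X$ and $\Theta=\sum_j\sigma_j^{-2}v_jv_j^\top$. On $W_M$ we have $1/M\le\sigma_j^2\le M$. We also have $\beta_{jk}^2/\sigma_j^2\le\Theta_{kk}\le M$, and hence $|\beta_{jk}|\le M$.

Write $v=v_c$ and $\sigma=\sigma_c$. We may assume $\sigma^2\ge1/M$. The coefficients $\beta_{ck}$ then have densities bounded by $L'=L\sqrt M$.

**Isolating one equation.** Let $J=\{a,b\}$, $T=V\setminus(S\cup J)$ and $A=\Theta-\sigma^{-2}vv^\top$. The conditioning fixes $A$. In both cases $c\notin T$. The restrictions to $T$ of the vectors $v_j$, $j\in T$, form a unit triangular matrix in a topological order, so $A_{TT}$ is positive definite. If $T$ is empty, the terms involving it below are absent.

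Let $\Omega$ be the inverse of $\mathrm{Cov}(X_J\mid X_S)$. Then $y^\top\Omega y$ is the minimum of $x^\top\Theta x$ subject to $x_J=y$ and $x_S=0$. Define

$$\Omega^0=A_{JJ}-A_{JT}A_{TT}^{-1}A_{TJ},\qquad u=v_J-A_{JT}A_{TT}^{-1}v_T,\qquad s=\sigma^2+v_T^\top A_{TT}^{-1}v_T.$$

Substituting $x_T=-A_{TT}^{-1}A_{TJ}y+w$ gives

$$y^\top\Omega y=y^\top\Omega^0y+\min_w\big\{w^\top A_{TT}w+\sigma^{-2}(u^\top y+v_T^\top w)^2\big\}=y^\top\Omega^0y+\frac{(u^\top y)^2}s.$$

Hence $\Omega_{ab}=\Omega^0_{ab}+u_au_b/s$.

**Bounding the denominator.** By the Sherman–Morrison formula,

$$\mathrm{Var}(N_c\mid X_{V\setminus T})=v_T^\top\Theta_{TT}^{-1}v_T=\sigma^2-\sigma^4/s.$$

Since $c\notin T$, this is at most $\mathrm{Var}(N_c\mid X_c)=\sigma^2-\sigma^4/\Sigma_{cc}$. Thus $s\le\Sigma_{cc}$.

Moreover, $|\Omega_{ab}|=|\rho_{ab|S}|\sqrt{\Omega_{aa}\Omega_{bb}}$, with $\Omega_{aa}\le\Theta_{aa}$ and $\Omega_{bb}\le\Theta_{bb}$. The event in the lemma therefore implies

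$$|s\,\Omega^0_{ab}+u_au_b|\le M^2\lambda.\tag{3}$$

**Integrating the coefficients.** The quantities $s$, $u_b$ and $u_a+\beta_{ca}$ do not depend on $\beta_{ca}$. Let $E$ be the event that $|\beta_{ck}|\le M$ for all $k\ne a$, and put $\xi=2L'M^2\lambda$. Integrating over $\beta_{ca}$ in (3) bounds the probability in the lemma by

$$\mathbf E\big[1_E\min\{1,\xi/|u_b|\}\big].$$

We claim that $\mathbf P(|u_b|\le t,\,E)\le\kappa t$ for all $t>0$, where $\kappa=4dML'$.

In case (ii), $u_b+\beta_{cb}$ does not depend on $\beta_{cb}$, so $u_b$ has density at most $L'$.

In case (i), $u_b=1+\sum_{k\in\mathrm{pa}(b)\cap T}h_k\beta_{bk}$ for fixed numbers $h_k$. If some $|h_k|\ge1/(2dM)$, then $u_b$ has density at most $2dML'$. Otherwise $|u_b|\ge1/2$ on $E$, and the claim holds because $\kappa\ge2$.

The expectation above is therefore at most $\int_0^1\min\{1,\kappa\xi/z\}\,dz=\varphi(\kappa\xi)$, and $\kappa\xi=8dL^2M^4\lambda$. ∎

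## Appendix C. Proofs of Lemma 10 and Theorem 5

**Proof of Lemma 10.** (1) Let $c$ be a sink of an equivalent DAG $\mathcal F'$, so that $B=\mathrm{pa}_{\mathcal F'}(c)$. If $a$ and $b$ are not adjacent, then $a,b\in B$ and $c\in S$. Thus $a\to c\leftarrow b$ is a v-structure of $\mathcal F'$, and hence of $\mathcal F$.

(2) Pass to an equivalent DAG in which $c$ has as few children as possible. Let $z$ be its first child in a topological order. The edge $c\to z$ is not covered, since reversing it would reduce the number of children. This leaves two possibilities.

- Some $a\in\mathrm{pa}(c)$ is not a parent of $z$. Then $\mathrm{pa}(z)$ contains $c$ and d-separates $a$ from $z$.
- Some $a\in\mathrm{pa}(z)\setminus\{c\}$ is not a parent of $c$. Since $a$ precedes $z$, it is not a descendant of $c$. So $\mathrm{pa}(c)$ d-separates $a$ from $c$.

In both cases all nodes involved lie in $B\cup\{c\}$. ∎

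**Proof of Theorem 5.** We may assume $n\ge4^dp^2$ and $\lambda\le1$, since otherwise the bound is trivial for large $C$.

*An ideal run.* Put $R_1=V$. Let $c_t$ be the smallest potential sink of $\mathcal G[R_t]$ with at most $d$ neighbours. One exists, since any sink qualifies. Let $B_t$ be its set of neighbours, which is also its Markov blanket, and put $R_{t+1}=R_t\setminus\{c_t\}$. This sequence depends only on $\mathcal G$.

Choose $\mathcal F_t$ equivalent to $\mathcal G[R_t]$ with sink $c_t$. Comparing skeletons and v-structures shows that $\mathcal F_t[R_{t+1}]$ is equivalent to $\mathcal G[R_{t+1}]$. Removing a sink preserves the Markov property. By induction, $X_{R_t}$ is therefore Markov with respect to $\mathcal G[R_t]$.

Let $\mathcal H$ be the DAG in which $c_t$ has parents $B_t$. The graphs $\mathcal H[R_t]$ and $\mathcal F_t$ arise from their restrictions to $R_{t+1}$ by attaching the same sink. Backward induction shows that $\mathcal H[R_t]$ is equivalent to $\mathcal G[R_t]$ for every $t$. It remains to show that the algorithm follows the ideal run.

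*The dependences to be detected.* Let $\mathcal L$ consist of:

1. the triples $(a,b,V\setminus\{a,b\})$ for the moral edges of $\mathcal G$;
2. for each $t$, the triples $(a,b,R_{t+1}\setminus\{a,b\})$ for the moral edges of $\mathcal G[R_{t+1}]$ with $a,b\in B_t$;
3. for each $t$, the triples with $c_t\in\{a,b\}\cup S\subseteq B_t\cup\{c_t\}$.

Counting unordered pairs,

$$|\mathcal L|\le p\Big[\tbinom{d+1}2+\tbinom d2+\tbinom{d+1}22^{d-1}\Big]\le pd^22^d.$$

Lemma 8 applies to every member, in the third group because of Lemma 10(1). So, apart from a subset of $W_M$ of probability at most $pd^22^d\varphi(16dL^2M^4\lambda)$, we have $|\rho_{ab|S}|>2\lambda$ throughout $\mathcal L$.

This implies $|\rho_{ab|R_t\setminus\{a,b\}}|>2\lambda$ for every $t$ and every moral edge of $\mathcal G[R_t]$. Indeed, marginalizing $c=c_t$ replaces each entry $\Theta_{ab}$ of the current precision matrix by $\Theta_{ab}-\Theta_{ac}\Theta_{bc}/\Theta_{cc}$. Diagonal entries do not increase, and an off-diagonal entry is unchanged unless $a,b\in B_t$. For all other pairs the absolute partial correlation cannot decrease. Pairs within $B_t$ are covered by the second group.

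*Sampling error.* Along the ideal run, the algorithm examines a fixed list of at most $p(p^2+pd^22^d)\le2n^{3/2}$ partial correlations. By (2), for large $C_1$, all are estimated to within $\lambda$ with probability at least $1-1/n$.

Suppose that these events occur and that the algorithm has reached $R_t$. Step 1 then finds all Markov blankets in $\mathcal G[R_t]$. The node $c_t$ is admissible by the third group. A smaller node with a blanket of size at most $d$ is not a potential sink. By Lemma 10(2), one of its tests has $\rho_{ab|S}=0$, so it is rejected. Thus the algorithm selects $c_t$ with parents $B_t$.

The failure probability on $W_M$ is at most $1/n+pd^22^d\varphi(16dL^2M^4\lambda)$. The theorem follows from $\varphi(x)\le x(1+\log n)$ for $x\ge1/n$. ∎

## Appendix D. Proof of Theorem 6

That small perturbations can reverse identifiable directions is an idea of Robins et al. (2003) and Kelly and Mayo-Wilson (2010). Zhang et al. (2024) hide one independence in a clique to bound the number of oracle queries. Here we must show that the misleading perturbations occur by chance, and often enough.

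### D.1 The Graphs

Let $m=\lfloor p/(4d)\rfloor\ge p/(8d)$. Form a chain of $m$ cliques of size $d+1$. Each clique has an outer node $o$, an inner node $r$, two marked nodes $a,b$, and a set $Z$ of $d-3$ further nodes. The inner node of each clique is the outer node of the next, and the cliques are otherwise disjoint.

Place this chain on the left and its mirror image on the right. Join the two innermost nodes by a path through new nodes $x_1,\dots,x_\ell$. Choose $\ell$ odd so that at most one of the $p$ nodes is left over, and leave that node isolated. Call the resulting undirected graph $\Gamma$. Since $p\ge24$ and $\ell\ge p/2-3$, we have $\ell(\ell-1)\ge p^2/8$.

A *left index* $\alpha$ consists of a left clique and a subset $S$ of its set $Z$. There are $mK$ left indices, where $K=2^{d-3}$. Let $\mathcal F_\alpha$ orient $\Gamma$ from left to right, ordering each clique from its left end node to its right end node. In the selected clique use the order

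$$o,\ S,\ a,\ b,\ Z\setminus S,\ r.$$

Let $\mathcal G_\alpha$ be $\mathcal F_\alpha$ without the edge $a\to b$ of that clique. Define right indices by reflection. Each $\mathcal F_\alpha$ has in-degrees and out-degrees at most $d$ and has no v-structure. In particular, all $\mathcal F_\alpha$ are equivalent.

For a left index, $\mathcal G_\alpha$ contains the v-structure $a\to r\leftarrow b$. The path that starts with $a\to r$ and continues rightwards through the end nodes of the cliques and through $x_1,\dots,x_\ell$ has no chord and no collider. Its edges are therefore compelled, one after another. Each $x_i$ thus has the same parents in all equivalent DAGs, and all pairs $(x_i,x_j)$ are identifiable. The same holds for right indices, with the direction reversed.

For a left index $\alpha$, a right index $\alpha'$ and any DAG $\mathcal H$,

$$\mathrm{SID}^*(\mathcal G_\alpha,\mathcal H)+\mathrm{SID}^*(\mathcal G_{\alpha'},\mathcal H)\ge\ell(\ell-1)\ge p^2/8.\tag{4}$$

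To see this, let $i<j$ and suppose that $(x_i,x_j)$ is correct with respect to $\mathcal G_\alpha$. By Proposition 1, $\mathrm{pa}_{\mathcal H}(x_i)$ contains none of $x_{i+1},\dots,x_j$. It then fails to block $x_i\leftarrow\dots\leftarrow x_j$ in $\mathcal G_{\alpha'}$, so the pair is not correct there. The case $i>j$ is symmetric.

### D.2 The Laws

Let $\gamma\in(0,1/2)$ be a small absolute constant, and put

$$\varepsilon=\min\Big\{1,\frac p{d^5},\frac{2^dp}{\sqrt n}\Big\},\qquad\Lambda=\log\frac{2^dp}{\gamma\varepsilon},\qquad\nu=\lceil C_2d^2\Lambda\rceil .$$

For any DAG, draw the parameters of different nodes independently according to

$$\nu/\sigma_j^2\sim\chi^2_{\nu+|\mathrm{pa}(j)|},\qquad\beta_{jk}/\sigma_j\overset{\text{iid}}\sim\mathcal N(0,1/\nu)\ \text{ independently of }\sigma_j.\tag{5}$$

Equivalent DAGs induce the same law on $\Sigma$ (Geiger and Heckerman, 2002). We recall why. For a complete DAG on $k$ nodes, (5) is the Bartlett decomposition of $\Theta\sim\mathrm{Wishart}_k(\nu+k-1,I/\nu)$, which is invariant under permutations. For a covered edge, the conditional distribution of its two endpoints given their common parents therefore has the same law in both orientations. The other parameters are independent of it and unaffected by the reversal.

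From now on, $\Sigma$ has the common law induced by the graphs $\mathcal F_\alpha$. Write $t_\alpha=\beta_{ba}/\sigma_b$ in the parametrization of $\Sigma$ by $\mathcal F_\alpha$. Let $\Sigma^\alpha$ be the covariance obtained by setting this one coefficient to zero. Let $\Pi_\alpha$ be the resulting law of the parameters of $\mathcal G_\alpha$. It is $\sqrt\nu$-diffuse, and $\sqrt\nu\le Cd\sqrt{d+\log(np)}$.

Call $\Sigma$ *regular* if, in every parametrization $\mathcal F_\alpha$, all $\sigma_j^2\in[1/2,2]$ and all $|\beta_{jk}|\le1/(2d)$. The coefficient matrix then has absolute row and column sums at most $1/2$, and so has spectral norm at most $1/2$. Hence $\Sigma$ and all $\Sigma^\alpha$ lie in $W_8$. There are at most $2^dp$ indices, so Gaussian and chi-squared tail bounds give

$$\mathbf P(\Sigma\text{ is not regular})\le2^dp\cdot2p(d+1)\,e^{-\nu/(Cd^2)}\le e^{-4\Lambda}\tag{6}$$

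for a sufficiently large $C_2\geq1$ that does not depend on $\gamma$.

### D.3 Accidents on Both Sides

Define the event $I_\alpha=\{|t_\alpha|\le\delta\}$, with $\delta$ chosen so that

$$\mathbf P(I_\alpha)=\pi:=\frac{\gamma\varepsilon}{mK}\ge e^{-\Lambda}.$$

A standard normal variable lies in $[-y,y]$ with probability at least $y/2$ for $y\le1$. Using $\pi\le1/2$, $mK\ge2^dp/(64d)$ and $\nu\ge d^2$, we obtain

$$\delta\le\frac{2\pi}{\sqrt\nu}\le\frac{128\gamma}{\sqrt n}.\tag{7}$$

*One clique.* Take two indices $\alpha,\tilde\alpha$ of the same clique, with sets $S\ne\tilde S$. After exchanging them if necessary, there is a node $c\in\tilde S\setminus S$. It is a common child of $a$ and $b$ in $\mathcal F_\alpha$. On $I_{\tilde\alpha}\cap W_8$,

$$|\rho_{ab|\tilde S\cup\{o\}}|\le|t_{\tilde\alpha}|\sqrt{\Sigma_{aa}}\le\sqrt8\,\delta .$$

In the parametrization $\mathcal F_\alpha$, the event $I_\alpha$ does not involve the equation of $X_c$. Lemma 8(ii) and (7) give

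$$\mathbf P(I_\alpha\cap I_{\tilde\alpha}\cap W_8)\le\pi\,\varphi(Cd\sqrt\nu\,\pi)\le\pi\cdot Cd^2\Lambda^{3/2}\pi .$$

Put $w=p/\varepsilon\ge d^5$. Then $K\pi\le8\gamma d/w$ and $\Lambda\le Cw^{1/5}(1+\log(1/\gamma))$. Therefore

$$Cd^2\Lambda^{3/2}K\pi\le C\gamma\,(1+\log(1/\gamma))^{3/2}\,w^{-1/10}\le\tfrac12$$

for small $\gamma$. Bonferroni's inequality for the $K$ events $I_\alpha\cap W_8$, together with (6), shows that some $I_\alpha$ occurs in a given clique with probability at least

$$K(\pi-e^{-4\Lambda})-K\pi/4\ge K\pi/2 .$$

*One side.* Each $t_\alpha$ depends only on the conditional covariance of its clique given the outer node. In a fixed left-to-right orientation, this covariance is, for a left clique, a function of the parameters of its nodes other than $o$. The events for different left cliques are therefore independent. Let $I_{\rm left}$ be the union of $I_\alpha$ over all left indices. Then

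$$\mathbf P(I_{\rm left})\ge1-e^{-mK\pi/2}\ge\gamma\varepsilon/4 .$$

*Both sides.* Orient $\Gamma$ symmetrically away from the central path node. This DAG also has no v-structure, so (5) induces the same law. Given the variance of the central node, the two halves are independent and identically distributed. Jensen's inequality yields $\mathbf P(I_{\rm left}\cap I_{\rm right})\ge\mathbf P(I_{\rm left})^2$.

Let $E$ be the event that $I_{\rm left}$ and $I_{\rm right}$ both occur and that $\Sigma$ is regular. By (6),

$$\mathbf P(E)\ge(\gamma\varepsilon)^2/32.\tag{8}$$

### D.4 The Risk

Fix an estimator, and let $\bar{\mathcal R}$ be its worst-case risk. Let $f_\alpha$ be its expected loss against $\mathcal G_\alpha$ when the data have covariance $\Sigma^\alpha$.

By (5), $t_\alpha$ is independent of all other parameters of $\mathcal F_\alpha$. Conditioning on $I_\alpha$ therefore leaves $\Pi_\alpha$ unchanged, and

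$$\pi\bar{\mathcal R}\ge\mathbf E\big[f_\alpha\,1_{\{\Sigma^\alpha\in W_M\}}1_{I_\alpha}\big]\ge\mathbf E\big[f_\alpha1_{I_\alpha\cap E}\big].\tag{9}$$

On $I_\alpha\cap E$, the Kullback–Leibler divergence of the sample law under $\Sigma$ from that under $\Sigma^\alpha$ is $nt_\alpha^2\Sigma_{aa}/2\le4n\delta^2$. By (7) and Pinsker's inequality, their total variation distance is at most $1/4$ for small $\gamma$.

On $E$ there are a left index $\alpha$ and a right index $\alpha'$ whose events both occur. The sample laws under $\Sigma^\alpha$ and $\Sigma^{\alpha'}$ are then within total variation distance $1/2$. By (4), $f_\alpha+f_{\alpha'}\ge p^2/16$.

Summing (9) over all $2mK$ indices gives

$$2\gamma\varepsilon\,\bar{\mathcal R}\ge\mathbf P(E)\,p^2/16 .$$

With (8), we conclude that $\bar{\mathcal R}\ge\gamma\varepsilon p^2/1024$. ∎

For the number of omitted or reversed compelled edges, (4) holds with $\ell-1$ in place of $\ell(\ell-1)$. The rest of the proof is unchanged, which gives the statement at the end of Section 2.4.

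## Appendix E. Proof of Theorem 9

We estimate each Markov blanket by best-subset regression (compare Misra et al., 2020) and then search it for separating sets (Margaritis and Thrun, 1999).

Every blanket has at most $D=\Delta^2$ elements. Put $\lambda=C_1\sqrt{D\log(np)/n}$. If $\lambda>1$ or $n<4D$, the empty skeleton satisfies the bound. Otherwise, by (2), with probability at least $1-1/n$ all partial correlations with $|S|\le2D$ are estimated to within $\lambda$. We work on this event.

*The estimator.* For each node $a$, choose $\hat S$ of size at most $D$ to minimize the residual sum of squares $\mathrm{RSS}(\hat S)$ in the regression of $X_a$ on $X_{\hat S}$. Put

$$\hat B=\{b\in\hat S:|\hat\rho_{ab|\hat S\setminus\{b\}}|>\lambda\}.$$

Node $a$ reports $b\in\hat B$ if $|\hat\rho_{ab|S}|>\lambda$ for all $S\subseteq\hat B\setminus\{b\}$. The estimated skeleton consists of all reported pairs.

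*Good nodes.* Let $B$ be the true blanket of $a$. Call $a$ *good* if $|\rho_{ab|S}|>(\sqrt D+2)\lambda$ in both of the following situations:

- $b\in B$ and $S=V\setminus\{a,b\}$;
- $b$ is adjacent to $a$ and $S\subseteq B\setminus\{b\}$.

By Lemma 8,

$$\mathbf P(a\text{ is not good},\,W_M)\le(D+\Delta2^D)\,\varphi\big(8\Delta L^2M^4(\sqrt D+2)\lambda\big).\tag{10}$$

We show that a good node reports exactly its neighbours. Let $B\subseteq T\subseteq V\setminus\{a\}$. Then $\mathrm{Var}(X_a\mid X_T)$ does not depend on $T$, and for $b\in T$,

$$1-\rho_{ab|T\setminus\{b\}}^2=\frac{\mathrm{Var}(X_a\mid X_T)}{\mathrm{Var}(X_a\mid X_{T\setminus\{b\}})}.$$

So $\rho_{ab|T\setminus\{b\}}=0$ for $b\notin B$, while $|\rho_{ab|T\setminus\{b\}}|\ge|\rho_{ab|V\setminus\{a,b\}}|$ for $b\in B$.

Take $T=\hat S\cup B$. Adding the elements of $\hat S\setminus B$ one at a time gives $\mathrm{RSS}(T)\ge(1-D\lambda^2)\,\mathrm{RSS}(B)$. If there were some $b\in B\setminus\hat S$, then

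$$1-\hat\rho_{ab|T\setminus\{b\}}^2=\frac{\mathrm{RSS}(T)}{\mathrm{RSS}(T\setminus\{b\})}\ge\frac{\mathrm{RSS}(T)}{\mathrm{RSS}(\hat S)}\ge\frac{\mathrm{RSS}(T)}{\mathrm{RSS}(B)}\ge1-D\lambda^2,$$

which contradicts goodness. Hence $\hat S\supseteq B$, and it follows that $\hat B=B$.

Every neighbour is now reported. If $b\in B$ is not a neighbour, let $S$ consist of the elements of $B\setminus\{b\}$ that are ancestors of $a$ or $b$. No common child of $a$ and $b$ is such an ancestor. In the moral graph of the smallest ancestral set containing $a$ and $b$, all neighbours of $a$ therefore lie in $S$. So $S$ d-separates $a$ and $b$, and $b$ is not reported.

Every error can thus be charged to a node that is not good, with at most $D+\Delta$ errors per node. When the sampling event fails, there are still at most $(D+\Delta)p$ errors. Summing (10) over $a$ proves the theorem. ∎
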